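# Extremal value functions of regular linear programming problems in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

We determine which functions of finitely many parameters occur as the extremal value of a conic linear programming problem in reflexive Banach spaces, when the data depend affinely on the parameters and the primal and dual constraints are regular. Locally, these are exactly the lexicographically smooth functions of Nesterov, that is, the locally Lipschitz functions all of whose iterated directional derivatives exist. On any compact subset of its domain, such a function is obtained in suitable separable reflexive spaces by perturbing the constraint operator alone. Without reflexivity every Lipschitz function occurs in this way. With constraints in a Hilbert space, some continuously differentiable functions do not occur.

## Introduction

A basic question of parametric programming is how the extremal value depends on the data. For a linear problem it is convex in the right-hand side and concave in the cost, but it is neither in the constraint operator. Mills [7] and Williams [15] found a minimax formula for its directional derivatives in finite dimensions. The formula was extended to convex and infinite-dimensional problems; see [3] and [1, Section 4.3]. Robinson [13] proved that regularity of the primal and dual constraints characterizes stable solvability in finite dimensions. Nguyen Dinh Hoa [9] extended this to reflexive Banach spaces and proved continuity of the extremal value there. More recently, the lexicographic derivatives of Nesterov [8] have been computed for value functions of finite-dimensional convex programs [14].

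These results give properties that the extremal value must have. They leave open what else follows from regularity. We settle this question in the setting of [9], for any finite number of parameters: *a function is locally the extremal value of a regular, affinely perturbed problem in reflexive Banach spaces if and only if it is lexicographically smooth.* The cones are arbitrary closed convex cones, and the spaces may depend on the function.

Necessity is an iteration of the classical argument of Mills. The main contribution is the converse, which to our knowledge is new even for one parameter. Its finite prototype is the max–min representation of piecewise affine functions [10].

In Section 1 we prove necessity. In Section 2 we show that a lexicographically smooth function has, on each compact set, a bounded "slope" whose iterated limits can be interchanged. In Section 3 we turn this slope into a linear programming problem, using the theorems of Grothendieck [4] and of Davis, Figiel, Johnson and Pełczyński [2]. This gives the main result, Theorem 3.1. We finish with the Hilbert and finite-dimensional cases.

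## 1. Regularity and smoothness of the extremal value function

Let $X,Y$ be real Banach spaces. Let $C\subset X$ and $K\subset Y$ be closed convex cones with negative polars $C^\circ$ and $K^\circ$. For $A\in\mathscr L(X,Y)$, $b\in Y$ and $c\in X^*$ consider

$$(\mathscr P)\qquad \text{minimize }\langle c,x\rangle\quad\text{subject to}\quad b-Ax\in K,\ \ x\in C,$$

$$(\mathscr D)\qquad \text{maximize }\langle y,b\rangle\quad\text{subject to}\quad A^*y-c\in C^\circ,\ \ y\in K^\circ .$$

The *extremal value* is the infimum in $(\mathscr P)$.

**DEFINITION.** The data $(A,b,c)$ are *regular* if

$$(R_p)\quad b\in\operatorname{int}(AC+K),\qquad\qquad (R_d)\quad c\in\operatorname{int}(A^*K^\circ-C^\circ).$$

Regular data form an open set [11]. If $X,Y$ are reflexive and the data are regular, both problems have optimal solutions [9, Theorem 1.3], and their values agree [1, Section 2.5]. The optimal pairs are then the saddle points on $C\times K^\circ$ of

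$$\Lambda(x,y)=\langle c,x\rangle+\langle y,b-Ax\rangle .$$

**DEFINITION** [8]. A function $f$ on an open set $O\subset\mathbb R^n$ is *lexicographically smooth* if it is locally Lipschitz and, for every $p\in O$ and all $z_1,z_2,\ldots\in\mathbb R^n$, the one-sided directional derivatives

$$h_0=f'(p;\cdot),\qquad h_j=h_{j-1}'(z_j;\cdot)\quad(j\ge1)$$

exist on $\mathbb R^n$.

For $n=1$ this means that $f$ is locally Lipschitz and has both one-sided derivatives everywhere.

**PROPOSITION 1.1.** *Let $P,D$ be nonempty weakly compact convex sets in Banach spaces. Let $g_0,\dots,g_n$ be bounded functions on $P\times D$, affine and weakly continuous in each variable separately. Then*

$$F(p)=\min_{x\in P}\max_{y\in D}G_p(x,y),\qquad G_p=g_0+\sum_{j=1}^n p_jg_j,$$

*is lexicographically smooth on $\mathbb R^n$.*

Proof. Clearly $F$ is Lipschitz. By the minimax theorem, the saddle points of $G_p$ form a product $P(p)\times D(p)$ of nonempty weakly compact convex sets. Put $g_u=\sum_{j\ge1}u_jg_j$, and let $(x_\tau,y_\tau)$ be a saddle point of $G_{p+\tau u}$, $\tau>0$. For $x\in P(p)$,

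$$F(p+\tau u)\le G_{p+\tau u}(x,y_\tau)\le F(p)+\tau g_u(x,y_\tau).$$

Every weak cluster point of $y_\tau$ as $\tau\to0$ lies in $D(p)$, because $G_p(\cdot,y_\tau)\ge F(p)-O(\tau)$. Hence the upper limit of the difference quotients is at most $\max_{D(p)}\min_{P(p)}g_u$. Symmetrically, the lower limit is at least $\min_{P(p)}\max_{D(p)}g_u$. Thus

$$F'(p;u)=\min_{P(p)}\max_{D(p)}g_u .$$

As a function of $u$ this has the same form as $F$, so the argument can be repeated. ∎

**THEOREM 1.2.** *Let $X,Y$ be reflexive. Suppose that the data $(A_p,b_p,c_p)$ are regular for all $p$ in an open set $O\subset\mathbb R^n$, and are locally Lipschitz and Fréchet differentiable in $p$. Then the extremal value $f(p)$ is lexicographically smooth on $O$.*

Proof. Let $(A,b,c)$ be the data at $\bar p\in O$. By the open mapping theorem for closed convex multifunctions [12], there are $\rho,R>0$ with the following property. After any change of $b$ of norm at most $\rho$, problem $(\mathscr P)$ has a feasible point of norm at most $R$, and the same holds for $c$ and $(\mathscr D)$.

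Let $(x,y)$ be an optimal pair, with value $v'$, for data $(A',b',c')$ within $\varepsilon$ of $(A,b,c)$ in each component. Testing $y$ and $x$ against those feasible points gives

$$v'+(\rho-\varepsilon-\varepsilon R)\|y\|\le R\|c'\|,\qquad -v'+(\rho-\varepsilon-\varepsilon R)\|x\|\le R\|b'\| .$$

Adding these inequalities, we see that the optimal pairs are uniformly bounded for small $\varepsilon$.

So for nearby data the extremal value is the minimax of $\Lambda$ over the intersections of $C$ and $K^\circ$ with fixed balls. This minimax is Lipschitz in the data. Replacing the data by their linearization at $\bar p$ changes it by $o(|p-\bar p|)$, which does not affect $f'(\bar p;\cdot)$. Proposition 1.1 now applies. ∎

## 2. Lexicographic smoothness and interchange of limits

**DEFINITION.** A bounded map $S:Q\times Q\to\mathbb R^n$ *has interchangeable limits* if

$$\lim_{p,\,\mathcal U_1}\ \lim_{q,\,\mathcal U_2}S(p,q)=\lim_{q,\,\mathcal U_2}\ \lim_{p,\,\mathcal U_1}S(p,q)$$

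for all ultrafilters $\mathcal U_1,\mathcal U_2$ on $Q$.

**THEOREM 2.1.** *Let $f$ be lexicographically smooth on an open set $O\subset\mathbb R^n$, and let $Q\subset O$ be compact. There is a bounded map $S:Q\times Q\to\mathbb R^n$ with interchangeable limits such that*

$$f(q)-f(p)\le\langle S(p,q),q-p\rangle\qquad(p,q\in Q).\tag{2.1}$$

When $p$ and $q$ tend to the same point, the two orders of limits test $S$ in two different directions. We shall read these directions from magnifications of $f$ around $p$ and $q$. If they coincide, we magnify again. Each repetition enlarges the subspace along which the limiting function is linear, and this permits a finite induction. The proof occupies the rest of the section.

### Magnifications

After multiplying $f$ by a positive constant and extending it from a neighbourhood of $Q$, we may assume that it is 1-Lipschitz on $\mathbb R^n$. Directional derivatives of $f$ will be used only at points of $Q$.

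Let $\mathcal L$ be the set of 1-Lipschitz functions on $\mathbb R^n$ vanishing at $0$. It is compact in the metric

$$d(\varphi,\psi)=\sup_u\frac{|\varphi(u)-\psi(u)|}{1+|u|^2}.$$

Put

$$\varphi^z(u)=\varphi(z+u)-\varphi(z),\qquad \varphi_\rho(u)=\varphi(\rho u)/\rho,\qquad f[p,\rho]=(f^p)_\rho .$$

These operations are jointly continuous for $\rho>0$, and

$$(\varphi^z)_\rho=(\varphi_\rho)^{z/\rho},\qquad d(\varphi^z,\varphi^w)\le2|z-w|,\qquad d(\varphi_\rho,\psi_\rho)\le d(\varphi,\psi)/\rho\quad(\rho\le1).\tag{2.2}$$

"Homogeneous" will mean positively homogeneous of degree one. For homogeneous $h\in\mathcal L$, the set $L(h)=\{z:h^z=h\}$ is a subspace on which $h$ is linear. Let $\mathcal H_m$ be the compact set of homogeneous $h\in\mathcal L$ with $\dim L(h)\ge m$. If $h'(z;\cdot)=\lim_{\rho\to0}h^{z/\rho}$ exists, then

$$L(h'(z;\cdot))\supset L(h)+\mathbb Rz,\qquad h'(z;\cdot)=h\ \text{ on }L(h)\cup\{z\}.\tag{2.3}$$

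For homogeneous $h$, a unit vector $z$ and $0<r\le a$, define

$$\Delta(p,a;h,z,r)=\frac{2r}{a}+\sup_{r\le\rho\le a}d\big(f[p,\rho],h^{rz/\rho}\big).$$

This is small when, at all scales from $a$ down to $r$, the function $f$ resembles a copy of $h$ with vertex at $p-rz$. We also put $\Delta(p,a;h,0,r)=d(f[p,a],h)$, independently of $r$. In both cases

$$d(f[p,a],h)\le\Delta .\tag{2.4}$$

By compactness, $\Delta$ is uniformly continuous in $(\log a,h,z,\log r)$, uniformly in $p$.

### Families of configurations

A *configuration* is a tuple $\omega=(p_1,p_2,a_1,a_2,\delta)\in Q^2\times(0,\infty)^3$.

Fix free ultrafilters $\mathcal U_1,\mathcal U_2$ on $Q$. An *order* designates one of the indices $1,2$ as *inner* and the other as *outer*. Taking the inner limit first and the outer limit second is the same as taking the limit along an ultrafilter on $Q^2$. Arrows and the words "almost all" refer to this ultrafilter. Objects need only be defined, and inequalities need only hold, for almost all pairs. Every quantity ranging in a compact set has a limit.

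A *family* consists of an order and a configuration $\omega$ depending on the pair $(p_1,p_2)$, and is required to be of one of the following two kinds. In both, $\hat a_i$ is a positive function of $p_i$ alone.

A family is *separated*, with *anchor* $(\hat a_1,\hat a_2,\delta_0)$, if $\delta\to\delta_0\in(0,\infty)$ and $a_i/\hat a_i\to1$ for $i=1,2$.

A family is *tangent*, with *anchor* $(\hat a_1,\hat a_2,H)$, if $H\in\mathcal H_0$ is lexicographically smooth, $\delta\to0$, and the following conditions hold.

**(T1)** For $i=1,2$, we have $f[p_i,\rho]\to H$ uniformly for $\rho$ between $a_i$ and $\hat a_i$.

**(T2)** Let $i$ be inner. For almost every outer point, the inner limit of $\delta$ is positive, and the inner limit $\varphi$ of $f[p_i,a_i]$ satisfies $\varphi'(0;\cdot)=H$. Moreover, $\sup_{0<\rho\le1}d(\varphi_\rho,H)$ has outer limit zero.

From (T2) and (2.2) we obtain:

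**(T3)** Let $i$ be inner. If $\lambda(p_1,p_2)\in(0,1]$ has a positive inner limit for almost every outer point, then $f[p_i,\rho]\to H$ uniformly for $\lambda a_i\le\rho\le a_i$.

A unit vector $z$ is an *$i$-direction* of a tangent family if $\Delta(p_i,a_i;H,z,r)\to0$ for some $r=r(p_1,p_2)$. A vector $\kappa\in\mathbb R^n$ is *correct* for the family if

- $\langle\kappa,u\rangle=H(u)$ for $u\in L(H)$;
- $\langle\kappa,z\rangle\le H(z)$ for every 1-direction $z$;
- $\langle\kappa,z\rangle\ge H(z)$ for every 2-direction $z$.

It suffices to check the inequalities for *transversal* directions, meaning those orthogonal to $L(H)$. Indeed, let $z=l+\lambda z'$ be a direction with scale $r$, where $l\in L(H)$, $\lambda>0$, and $z'\perp L(H)$ is a unit vector. Then $z'$ is a direction with scale $\lambda r$.

**LEMMA 2.2.** *Let $\omega,\tilde\omega$ be families with the same anchor, possibly of different orders. Let $h\in\mathcal H_0$, $|z|=1$ and $g=d(h^z,h)>0$. Suppose that*

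$$\Delta(p_i,a_i;h,z,r)\to\eta\le g/10$$

*for some $r=r(p_1,p_2)$.*

(a) *There is a function $R$ of $p_i$ alone such that $r/R\to1$ along $\omega$, and $\Delta(p_i,\tilde a_i;h,z,R)\to\eta$ along $\tilde\omega$.*

(b) *If $\eta=0$ and also $\Delta(p_i,a_i;h,z',r')\to0$, where $z,z'$ are unit vectors orthogonal to $L(h)$, then $z'=z$ and $r'/r\to1$.*

Proof. (a) We first show that a limit $\eta\le g/10$ is unchanged when the upper scale $a_i$ is replaced by $\hat a_i$, or conversely. For a separated family this follows from uniform continuity. Here $r$ stays below both scales, since $g\le2$.

For a tangent family we have $r/\min(a_i,\hat a_i)\to0$. Otherwise (T1) and homogeneity of $H$ would give $f[p_i,r]\to H$, and hence $d(H,h^z)\le\eta$. Since $d(H,h)\le\eta$ by (2.4), this would imply $g\le2\eta$, which is impossible. So the first term of $\Delta$ tends to zero for both upper scales. For $\rho$ between them, the distance under the supremum tends uniformly to $d(H,h)$. The assertion follows.

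Next suppose that two scales $r'\le r''$ both satisfy $\Delta(p_i,\hat a_i;h,z,\cdot)\le g/4$. Taking $\rho=r''$ gives $g\le g/2+2r'/r''$. Thus any two such scales differ by a factor of at most $4/g$. Choose one of them, $R_0(p_i)$, whenever one exists. Then $r/R_0$ has a positive finite limit $\lambda$. Put $R=\lambda R_0$.

The quantity $\Delta(p_i,\hat a_i;h,z,R)$ tends to $\eta$. It depends on $p_i$ alone, so it does so in either order. It remains to replace $\hat a_i$ by $\tilde a_i$.

(b) By symmetry assume $r'\le r$, and put $\lambda=\lim r'/r$. Taking $\rho=r$ gives $h^z=h^{\lambda z'}$. Hence $z-\lambda z'\in L(h)$, so $z=\lambda z'$ and $\lambda=1$. ∎

A *rule* is a bounded map $\Phi$ from configurations to $\mathbb R^n$. It is *consistent* if $\lim\Phi(\omega)$ is the same for any two families with the same anchor. It is *$m$-correct* if this limit is correct for every tangent family with $H\in\mathcal H_m$. Both requirements refer to all choices of $\mathcal U_1,\mathcal U_2$.

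The rule that lists the values of $f[p_1,a_1]$ at the standard basis vectors is consistent. It is $n$-correct because $\mathcal H_n$ consists of linear functions. We shall descend from $n$ to $0$.

### Correction of a rule

Fix $0\le m<n$ and $k\in\{0,1,2\}$. A *model* for a configuration $\omega$ is a tuple $e=(h,L,z_1,z_2,r_1,r_2)$ such that

- $h\in\mathcal H_m$, and $L$ is an $m$-dimensional subspace of $L(h)$;
- $z_1,z_2\perp L$, exactly $k$ of these vectors have length one, and the others are zero;
- $0<r_i\le a_i$.

Put

$$E=\delta+\sum_{i=1}^2\Delta(p_i,a_i;h,z_i,r_i),\qquad \theta=|z_2-z_1|,$$

$$\gamma=\frac1{10}\min\Big\{d(h,\mathcal H_{m+1}),\ \min_{z\perp L,\ |z|=1}d(h^z,h)\Big\}.$$

The number $\gamma$ is continuous in $(h,L)$ and vanishes exactly when $h\in\mathcal H_{m+1}$. The model is *active* if $E<\gamma$, and then we put $N=E/\gamma$.

Let $\pi_e$ be the Euclidean projection onto

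$$\Gamma(e)=\{\kappa:\ \langle\kappa,\cdot\rangle=h\text{ on }L,\ \ \langle\kappa,z_1\rangle\le h(z_1),\ \ \langle\kappa,z_2\rangle\ge h(z_2)\}.$$

For $\kappa\in\mathbb R^n$, put $\alpha_i=\langle\kappa,z_i\rangle-h(z_i)$, and let $\beta$ be the norm of the linear function $\langle\kappa,\cdot\rangle-h$ on $L$. Then

$$\operatorname{dist}(\kappa,\Gamma(e))\le\beta+2\big(\alpha_1^++(-\alpha_2)^+\big)/\theta\qquad(\theta>0),\tag{2.5}$$

$$\operatorname{dist}(\kappa,\Gamma(e))\le\beta+|\alpha_1|+|\alpha_2|+(\alpha_1-\alpha_2)^+/\theta\qquad(k=2,\ 0<\theta\le1).\tag{2.6}$$

To see this, first correct the component of $\kappa$ in $L$, and let $u=(z_2-z_1)/\theta$. For (2.5), add $u$ multiplied by the last term of that estimate. For (2.6), add

$$-\frac{\alpha_1+\alpha_2}{|z_1+z_2|^2}(z_1+z_2)+\frac{(\alpha_1-\alpha_2)^+}{\theta}\,u .$$

If $\theta=0$, the distance is at most $\beta+|\alpha_1|$. Since $|\alpha_1-\alpha_2|\le(1+|\kappa|)\theta$, the distance is always at most $5(1+|\kappa|)$.

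The map $\Gamma$ has closed graph. Together with the estimates, this shows that $\pi_e\kappa$ is continuous in $(\kappa,h,L,z_1,z_2)$, except possibly where $k=2$ and $\theta=0$.

Let $\Psi$ be a rule and put $\chi(t)=(1-t)^+$, with $\chi(\infty)=0$. For an active model we define a vector $J(\omega,e)$. If $k\le1$, put

$$\kappa=\Psi(\omega),\qquad J=\kappa+\chi(N)(\pi_e\kappa-\kappa).$$

If $k=2$, introduce the magnified configuration

$$\omega_e=(p_1,p_2,r_1\sqrt{\delta'},r_2\sqrt{\delta'},\delta'),\qquad\delta'=E+\theta,$$

and put

$$\kappa=\Psi(\omega)+\chi(\delta'/\gamma)\big(\Psi(\omega_e)-\Psi(\omega)\big),\qquad J=\kappa+\chi(N)\chi(E/\theta^2)(\pi_e\kappa-\kappa).$$

In this case (2.2) gives

$$d\big(f[p_1,\rho r_1],f[p_2,\rho r_2]\big)\le2\sqrt{\delta'}\qquad(\sqrt{\delta'}\le\rho\le1).\tag{2.7}$$

Adjoin to the active models a *void model*, with $N=1$ and $J=\Psi(\omega)$. Let $N_0(\omega)$ be the infimum of $N$ over all of them. It is positive because $E\ge\delta$. With $M=1+2\sup_{\omega,e}|J|$, define a rule $T_k\Psi$ by its coordinates:

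$$(T_k\Psi)(\omega)_l=\sup_e\big\{J(\omega,e)_l-M(N/N_0-1)\big\},\qquad l=1,\dots,n.\tag{2.8}$$

Each coordinate lies between the infimum and the supremum of the corresponding coordinate of $J$ over the models with $N\le2N_0$.

A *selection* along a family is a choice of an active model for almost every pair. The components $(h,L,z_1,z_2)$ of a selection have a limit, denoted by $\bar e$.

**LEMMA 2.3.** *Let $k=2$. Consider a selection along a tangent family with $E\to0$, $h\to H$ and $z_1,z_2\to z$. Suppose that $\omega_e$ is a tangent family whose anchor contains the function $G=H'(z;\cdot)$, and that $\bar\kappa$ is correct for $\omega_e$. Then*

$$\chi(E/\theta^2)\operatorname{dist}(\bar\kappa,\Gamma(e))\to0 .$$

Proof. We may assume $E<\theta^2$. By (2.3) and correctness, the terms $\beta,\alpha_1,\alpha_2$ in (2.6), computed for $\bar\kappa$, tend to zero. It remains to treat the last term.

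Let $u=(z_2-z_1)/\theta\to\bar u$. By (2.2), for $i=1,2$,

$$d\big(f[p_i,\rho r_i],h^{z_i/\rho}\big)\le E/\theta\le\theta\to0\qquad(\theta\le\rho\le\sqrt{\delta'}).\tag{2.9}$$

We have $\theta/\sqrt{\delta'}\le\sqrt\theta\to0$. Since $\theta^2>\delta$, this ratio has a positive inner limit for almost every outer point. Thus (T3) applies to $\omega_e$ with this ratio.

Suppose that 1 is inner. Then (T3) and (2.9) give $h^{z_1/\rho}\to G$ uniformly on the range in (2.9). Since

$$h^{z_2/\rho}=(h^{z_1/\rho})^{\theta u/\rho},$$

the vector $\bar u$ is a 2-direction of $\omega_e$, with scale $\theta r_2$. Therefore

$$\frac{\alpha_1-\alpha_2}{\theta}=h^{z_1/\theta}(u)-\langle\bar\kappa,u\rangle\to G(\bar u)-\langle\bar\kappa,\bar u\rangle\le0 .$$

If 2 is inner, then $h^{z_2/\rho}\to G$ and $-\bar u$ is a 1-direction. The same quotient now tends to $\langle\bar\kappa,-\bar u\rangle-G(-\bar u)\le0$. ∎

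**PROPOSITION 2.4.** *If $\Phi$ is consistent and $(m+1)$-correct, then $T_0T_1T_2\Phi$ is consistent and $m$-correct.*

Proof. We treat the steps $k=2,1,0$ in this order. We show that each preserves consistency and $(m+1)$-correctness, and that after the last step the limit is also correct when $\dim L(H)=m$. Let $\Psi$ be the rule entering step $k$. Fix a family $\omega$ and put $\bar\kappa=\lim\Psi(\omega)$.

*Case 1: the family is tangent and $H\in\mathcal H_{m+1}$.* We prove that $J\to\bar\kappa$ for every selection. The step then leaves the limit unchanged.

By (2.4),

$$d(f[p_1,a_1],h)\le E<\gamma\le d(h,H)/10 .$$

Hence $h\to H$, $\gamma\to0$ and $E\to0$. Each nonzero limit of $z_i$ is therefore an $i$-direction, and $\bar\kappa\in\Gamma(\bar e)$. If $k\le1$, continuity of the projection gives $J\to\bar\kappa$. The same holds if $k=2$ and $\lim\theta>0$, because then $\chi(\delta'/\gamma)=0$ for almost all pairs.

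Suppose that $k=2$ and $z_1,z_2\to z$, so that $\delta'\to0$. Let $i$ be inner. We claim that $r_i/a_i$ has a positive inner limit for almost every outer point.

Fix an outer point at which (T2) holds and the selection is defined for almost all inner points. Let $h^\circ,E^\circ$ be the inner limits of $h,E$. Then

$$0<E^\circ\le d(h^\circ,H)/10 .$$

If the inner limit of $r_i/a_i$ were zero, the definition of $E$ would give $d(\varphi_\rho,h^\circ)\le E^\circ$ for every $\rho\in(0,1]$. Letting $\rho\to0$ would give $d(H,h^\circ)\le E^\circ$, a contradiction. This proves the claim.

Since $\delta'\ge\delta$, it follows that $\omega_e$ satisfies (T2) with the same $H$. By (T3), $f[p_i,\rho]\to H$ uniformly on $[r_i\sqrt{\delta'},a_i]$. Taking $\rho=r_i$ shows that $H^z=H$.

For the outer index $o$, the relations $E\to0$ and $z\in L(H)$ give $f[p_o,\rho]\to H$ uniformly on $[r_o,a_o]$. By (2.7), this extends to $[r_o\sqrt{\delta'},a_o]$.

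Thus $\omega_e$ is a tangent family with the same anchor as $\omega$. Consequently $\Psi(\omega_e)\to\bar\kappa$, and $\bar\kappa$ is correct for $\omega_e$. Lemma 2.3, with $G=H$, gives $J\to\bar\kappa$.

*Case 2: all other families.* Here every selection has $\lim\gamma>0$. Otherwise $E\to0$, so the family would be tangent with $H=\lim h\in\mathcal H_{m+1}$.

Let $\tilde\omega$ have the same anchor as $\omega$. Given a selection $e$, apply Lemma 2.2(a) to the limits of $h$ and of each nonzero $z_i$. This produces models

$$\tilde e=(\bar e,R_1,R_2)$$

along $\tilde\omega$, with the same limits of $E,\gamma,\theta,N$ as for $e$. When $z_i=0$, the scale is irrelevant and the limit of its term in $E$ depends only on the anchor.

If $\lim N<1$, then $\tilde e$ is a selection. If $\lim N=1$, then $J\to\bar\kappa$, as for the void model. The roles of the two families can be exchanged. In particular, $\nu=\lim N_0$ is the same for both.

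*Case 2a: $\nu>0$.* Every selection now has $\lim E>0$. For $k=2$, the families $\omega_e$ and $\tilde\omega_{\tilde e}$ are separated, with the common anchor

$$(R_1\sqrt{\delta_1},R_2\sqrt{\delta_1},\delta_1),\qquad\delta_1=\lim\delta'.\tag{2.10}$$

If in addition $\theta\to0$, the factor $\chi(E/\theta^2)$ vanishes for almost all pairs. In all other situations the projection is continuous. Consistency of $\Psi$ therefore shows that $J$ has the same limit for $e$ and $\tilde e$.

The limit of a supremum along an ultrafilter is the supremum of the limits over all choices. Hence (2.8) has the same limit along both families.

*Case 2b: $\nu=0$.* Only selections with $N\le2N_0$ need be considered, and these have $E\to0$. So the family is tangent, $h\to H$, $\dim L(H)=m$, $L\to L(H)$, and the nonzero $z_i$ tend to transversal directions.

For any tangent family with $\dim L(H)=m$, let $j\in\{0,1,2\}$ be the number of indices having a transversal direction. Case 2b occurs exactly at the steps $k\le j$: we have just seen one implication, and for the other we use $H$, $L(H)$ and $k$ of these directions as a model.

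By Lemma 2.2, the transversal direction of an index is unique and is the same for $\omega$ and $\tilde\omega$. Moreover, one function $R_i(p_i)$ satisfies $r_i/R_i\to1$ for all the selections under consideration that use this direction, in both families.

We show that step $k=j$ produces a common correct limit. At this step $\bar e$ is uniquely determined, and $\Gamma(\bar e)$ is exactly the set of correct vectors.

If $j\le1$, then $J\to\pi_{\bar e}\bar\kappa$, as required.

If $j=2$ and the two directions differ, all the families $\omega_e$ are separated with the same anchor (2.10). Thus $\kappa$ has a common limit, and $J$ tends to its projection onto $\Gamma(\bar e)$.

Finally, let $j=2$ and let both directions equal $z$. Since $H$ is lexicographically smooth, $G=H'(z;\cdot)$ exists and is lexicographically smooth. By (2.3), $G\in\mathcal H_{m+1}$. Put

$$\lambda_i(p_i)=d\big(f[p_i,R_i],H^z\big)^{1/2}+|p_i-\lim\mathcal U_i| .$$

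These functions are positive almost everywhere and tend to zero. We claim that $\omega_e$ is tangent with anchor $(\lambda_1R_1,\lambda_2R_2,G)$.

Let $i$ be inner. The limit of $f[p_i,R_i]$ along $\mathcal U_i$ is exactly $H^z$. For almost every outer point, the inner limits $\mu$ of $r_i/R_i$ and $\delta^\circ$ of $\delta'$ are positive and finite. Their outer limits are $1$ and $0$. The inner limit of $f[p_i,r_i\sqrt{\delta'}]$ is

$$(H^z)_{\mu\sqrt{\delta^\circ}},$$

which proves (T2). The same observation and (2.2) give

$$\sup_{\sqrt{\delta'}\le\rho\le1}d\big(f[p_i,\rho r_i],(H^z)_\rho\big)\to0 .$$

By (2.7), this also holds for the outer index. For both indices, (2.2) gives in addition

$$\sup_{\lambda_i\le\rho\le1}d\big(f[p_i,\rho R_i],(H^z)_\rho\big)\le\lambda_i\to0 .$$

Every scale between $r_i\sqrt{\delta'}$ and $\lambda_iR_i$ is covered by one of these two estimates, with $\rho$ tending uniformly to zero. Since $(H^z)_\rho\to G$ as $\rho\to0$, condition (T1) follows. The claim is proved.

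Hence $\Psi(\omega_e)$ has a limit $\kappa'$ that is common to all these selections in both families and is correct for $\omega_e$. Since $\chi(\delta'/\gamma)\to1$, Lemma 2.3 gives $J\to\kappa'$. By (2.3), $\kappa'$ agrees with $H$ on $L(H)\cup\{z\}$, so it is correct for $\omega$.

At a later step $k<j$, the incoming limit $\bar\kappa$ is already correct. It lies in $\Gamma(\bar e)$ for every selection under consideration. As $k\le1$, we get $J\to\bar\kappa$, and the limit is unchanged. ∎

**Proof of Theorem 2.1.** Proposition 2.4 gives a consistent, 0-correct rule $\Phi$. For $\delta=|p-q|>0$ put

$$S_0(p,q)=\Phi(p,q,\sqrt\delta,\sqrt\delta,\delta),$$

$$S(p,q)=S_0(p,q)+\big[f(q)-f(p)-\langle S_0(p,q),q-p\rangle\big]^+\frac{q-p}{|q-p|^2},\tag{2.11}$$

and put $S(p,p)=0$. Then $S$ is bounded and satisfies (2.1).

If one ultrafilter is principal, the limits commute trivially. Let both be free, and write $(p_1,p_2)=(p,q)$. If their limit points differ, the two orders give separated families with the same constant anchor. So $S_0$ has the same limit in both orders, and by continuity so has (2.11).

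Suppose that both converge to $\bar p$, and put $H=f'(\bar p;\cdot)$. In either order, $|p_i-\bar p|\le2\delta$ for almost all pairs, and

$$f[p_i,\rho]=f[\bar p,\rho]^{(p_i-\bar p)/\rho}.$$

This gives (T1) with $\hat a_i=|p_i-\bar p|^{1/2}$. Condition (T2) holds with $\varphi=f[\bar p,|p_o-\bar p|^{1/2}]$, where $o$ is outer. The two orders thus give tangent families with the same anchor, and $S_0$ has a common correct limit $\bar\kappa$.

The same identity shows that

$$z_i=\lim\frac{p_i-\bar p}{|p_i-\bar p|}$$

is an $i$-direction, with scale $|p_i-\bar p|$. The norm of the second term in (2.11) tends to $[H(z_2)-\langle\bar\kappa,z_2\rangle]^+$ when 1 is inner, and to $[\langle\bar\kappa,z_1\rangle-H(z_1)]^+$ when 2 is inner. Both numbers are zero. ∎

## 3. Regularity and characterization of the extremal value functions

We can now prove the main result.

**THEOREM 3.1.** *For a real function $f$ on an open set $O\subset\mathbb R^n$, the following conditions are equivalent.*

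(a) *$f$ is lexicographically smooth.*

(b) *On every compact $Q\subset O$, inequality (2.1) holds for some bounded map $S$ with interchangeable limits.*

(c) *For every nonempty compact $Q\subset O$ there are separable reflexive spaces $X,Y$, closed convex cones $C,K$, fixed $b,c$, and an affine map $t\mapsto A_t\in\mathscr L(X,Y)$ with the following properties. The data $(A_t,b,c)$ are regular for all $t\in\mathbb R^n$, and the extremal value equals $f(t)$ for $t\in Q$.*

(d) *Near every point of $O$, $f$ is the extremal value of a regular problem in reflexive spaces whose data are locally Lipschitz and Fréchet differentiable in the parameter.*

Proof. Theorem 2.1 gives (a)⇒(b), the implication (c)⇒(d) is immediate, and Theorem 1.2 gives (d)⇒(a).

Assume (b). Then $f$ is Lipschitz on $Q$. Let $Q_0\subset Q$ be countable and dense. On $Q_0\times Q_0$ define

$$g_0(p,q)=f(p)-\langle S(p,q),p\rangle,\qquad g_j(p,q)=S(p,q)_j\quad(1\le j\le n).$$

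These functions are bounded and have interchangeable limits. By Grothendieck's criterion [4], each set $\{g_j(p,\cdot):p\in Q_0\}$ is therefore relatively weakly compact in $\ell_\infty(Q_0)$. By Krein's theorem, so is its absolutely convex hull.

Thus the operator $\ell_1(Q_0)\to\ell_\infty(Q_0)^{n+1}$ that sends the unit vector at $p$ to $(g_j(p,\cdot))_j$ is weakly compact. Every weakly compact operator factors through a reflexive space [2]. We may take this space $Z$ separable, by passing to the closure of the image of $\ell_1(Q_0)$. We obtain bounded families $\xi_p\in Z$ and $\eta_{q,j}\in Z^*$ with

$$g_j(p,q)=\langle\eta_{q,j},\xi_p\rangle .$$

Put $W=Z^{n+1}$, $\eta_q=(\eta_{q,0},\dots,\eta_{q,n})\in W^*$ and $B_t\xi=(\xi,t_1\xi,\dots,t_n\xi)$. Then

$$\langle\eta_q,B_t\xi_p\rangle=f(p)+\langle S(p,q),t-p\rangle .\tag{3.1}$$

Let $\Xi$ be the closed convex hull of the points $\xi_p$. Define

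$$X=Z\times\mathbb R^2,\qquad C=\{(\xi,\lambda,\mu):\lambda\ge0,\ \xi\in\lambda\Xi\},$$

$$Y=W\times\mathbb R^2,\qquad K=\{(w,\nu,0):\nu\ge\sup_q\langle\eta_q,w\rangle\}.$$

Both cones are closed and convex, because $\Xi$ and the family $(\eta_q)$ are bounded. Put

$$A_t(\xi,\lambda,\mu)=(-B_t\xi,-\mu,\lambda),\qquad b=(0,0,1),\qquad\langle c,(\xi,\lambda,\mu)\rangle=\mu .$$

Every right-hand side with positive last coordinate is feasible, since $\mu$ can be taken large. This gives $(R_p)$.

Let $c'\in X^*$ have positive last coordinate $\beta$, and fix $q\in Q_0$. The functional $y=(\beta\eta_q,-\beta,-R)$ belongs to $K^\circ$. The functional $c'-A_t^*y$ does not depend on $\mu$, and it is nonnegative on $C$ for large $R$ because $\Xi$ is bounded. This gives $(R_d)$.

The extremal value is the Lipschitz function

$$v(t)=\inf_{\xi\in\Xi}\ \sup_{q\in Q_0}\langle\eta_q,B_t\xi\rangle .$$

Let $t\in Q_0$. Taking $\xi=\xi_t$ in (3.1) gives $v(t)\le f(t)$. Taking $q=t$ and using (2.1) gives $\langle\eta_t,B_t\xi_p\rangle\ge f(t)$ for all $p$, and hence $v(t)\ge f(t)$. By continuity, $v=f$ on $Q$. ∎

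**REMARK.** Every locally Lipschitz differentiable function satisfies (a). For example, the extremal value of a regular one-parameter problem in reflexive spaces can be differentiable throughout $(0,1)$ and monotone on no subinterval; suitable functions with bounded derivative are constructed in [5].

For $n\ge2$, directional differentiability and the Lipschitz property do not suffice. The function

$$f(p)=p_2\sin\Big(\frac12\log\frac{p_2^2+|p|^4}{|p|^2}\Big),\qquad f(0)=0,$$

is locally Lipschitz and directionally differentiable on $\mathbb R^2$. However, $f'(0;u)=u_2\sin\log(|u_2|/|u|)$ is not directionally differentiable at $(1,0)$. So (d) fails at the origin.

**REMARK.** Without reflexivity, every Lipschitz function on $Q$ occurs. If $\ell$ is its Lipschitz constant, take $S(p,q)=\ell(q-p)/|q-p|$ off the diagonal and $S(p,p)=0$. Then use $Z=\ell_1(Q_0)$ in the construction above.

Finally, consider the special case in which $Y$ is a Hilbert space. It includes finite-dimensional problems with Euclidean norms. Here the difference quotients obey a further restriction, independent of the dimension. The argument is the one behind the logarithmic lower bound for the triangular projection [6].

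Let the data be $(A,b,c)+p(\dot A,\dot b,\dot c)$, $p\in[0,p_0]$. Suppose that $\Lambda$ has saddle points $(x_p,y_p)$ forming a bounded set, and let $f(p)$ be the extremal value. In $\mathbb R\oplus Y$ put

$$\xi_p=(\langle\dot c,x_p\rangle,\ \dot b-\dot Ax_p),\qquad\eta_q=(1,y_q),\qquad M=\sup_{p,q}\|\xi_p\|\,\|\eta_q\| .$$

**PROPOSITION 3.2.** *In this situation, let $p_0\ge s_1>t_1>\dots>s_N>t_N>0$ and $\varepsilon>0$. Suppose that $(f(p)-f(0))/p$ is at most $\mu-\varepsilon$ at every $s_i$ and at least $\mu+\varepsilon$ at every $t_j$. Then*

$$\varepsilon\log N\le\pi(M+|\mu|).$$

Proof. The saddle point inequalities give $f(q)-f(p)\le(q-p)\langle\xi_p,\eta_q\rangle$. Hence

$$(t_j-s_i)\big(\langle\xi_{s_i},\eta_{t_j}\rangle-\mu\big)\ge\varepsilon(t_j+s_i)\ge\varepsilon|t_j-s_i| .$$

The sign of $t_j-s_i$ is that of $i-j-\frac12$. By Hilbert's inequality, the matrix $\big(1/(i-j-\frac12)\big)$ has norm at most $\pi$, also on sequences with values in a Hilbert space. Therefore

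$$\varepsilon N\log N\le\sum_{i,j}\frac{\varepsilon}{|i-j-\frac12|}\le\sum_{i,j}\frac{\langle\xi_{s_i},\eta_{t_j}\rangle-\mu}{i-j-\frac12}\le\pi N(M+|\mu|).\qquad∎$$

The function

$$f(p)=\frac{p\sin\log|p|}{\log\log\log(1/|p|)},\qquad f(0)=0,$$

is continuously differentiable near $0$. For large $N$ it has $N$ such alternations with $\mu=0$ and $\varepsilon$ of order $1/\log\log N$. By Theorem 3.1 it is, near $0$, the extremal value of a regular, affinely perturbed problem in reflexive spaces. Optimal pairs of such problems are locally bounded, so Proposition 3.2 shows that $Y$ cannot be chosen to be a Hilbert space.
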